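\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theo}{Theorem}
\newtheorem{pro}[theo]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}

\title{A sharp trade-off between acceptance rate control and forgetting in automatically calibrated approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) for state space models needs one acceptance threshold per observation. Ebert et al.\ (2019) calibrate these thresholds automatically by holding the acceptance probability at a value $\alpha$. We ask whether consistency under such a calibration can be uniform in time. We take the static parameter as known, exclude ties among distances, and assume that the transition laws of the state are within a factor $K$ of one another. With thresholds fixed in advance, the filter then forgets its initial law for every $K$.

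With calibrated thresholds it may not. For $K>2$ and $\alpha\le 1/(K+1)$, consider all rules that keep the acceptance probability in a band $[\alpha,\gamma\alpha]$. If $\gamma<K^2/(4(K-1))$, there is a two-state model on which none of them forgets. If $\gamma>K^2/(4(K-1))$, drawing the acceptance probability uniformly from the band gives exponential forgetting and a time-uniform Monte Carlo error, both in distribution, on every model. For the original rule we find the critical $K$ at every $\alpha$; it equals $2$ when $\alpha\le1/3$. For $K>2$ and $\alpha\le1/(K+1)$, its target can be chaotic on data generated by the model, and the worst-case number of simulations needed to approximate it at time $T$ grows at the exact exponential rate $2\log(K-1)$.
\end{abstract}

\section{Introduction}

\subsection{Automatically calibrated ABC}

Approximate Bayesian computation replaces the evaluation of a likelihood with a comparison between simulated and observed data. In a state space model the comparison can be made one observation at a time \citep{jasra2012,dean2014,jasra2015}. A proposed state is kept at time $t$ if an observation simulated from it falls within a threshold $\epsilon_t$ of $y_t$. A threshold that is too small loses all the particles, and one that is too large ignores the data.

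It is therefore common to adapt the threshold to the simulations \citep{delmoral2012,jasra2012}. \citet{ebert2019} build an SMC$^2$ algorithm \citep{chopin2013} on this idea. They take $\epsilon_t$ to be the quantile of order $P_{\text{acc}}$ of the simulated distances; we write $\alpha$ for $P_{\text{acc}}$. Their consistency theorem concerns a fixed time and thresholds chosen beforehand, and they then examine one step of the calibration. Over many steps there is a feedback: the filter sets the next threshold, which sets the next filter.

\subsection{Forgetting and adaptive particle methods}

Particle filters work on long series because the filter forgets its initial law, and with it the old Monte Carlo errors. When the state is strongly mixing, this holds for all likelihood functions and all data \citep{atar1997,delmoral2001,legland2004}. It therefore holds for ABC with fixed thresholds.

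Much of the theory of adaptive methods concerns a fixed horizon. \citet{beskos2016} prove limit theorems for smooth adaptation. \citet{cerou2016} treat levels chosen as empirical quantiles in multilevel splitting, and show that adaptation leaves the asymptotic variance unchanged. \citet{giraud2017} give non-asymptotic bounds for adaptive tempering with sufficiently mixing moves. In splitting and tempering the user designs the moves, whereas in filtering they are imposed by the model.

Keeping a fixed fraction of a population is known as truncation selection in evolutionary computation. It can produce cycles and chaos when mutation or fitness depends on the population \citep{wright2001,ficici2005}. In our setting neither does. We know of no earlier result that determines how much control of the acceptance rate is compatible with forgetting.

\subsection{Our contributions and plan}

We work with a known static parameter, no ties among distances, and a mixing constant $K$. Section~\ref{sec:background} defines these terms. Section~\ref{sec:method} describes a randomised calibration and states the results.

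The main result, Theorem~\ref{theo:main}, identifies the narrowest band of acceptance probabilities that is compatible with forgetting when $\alpha\le1/(K+1)$. The lower bound covers every way of choosing thresholds, including rules that know the model and the future data. The matching upper bound concerns forgetting in distribution, and is attained by a one-line change to the calibration. Proposition~\ref{pro:exact} gives the critical $K$ for the original rule at every $\alpha$. Theorem~\ref{theo:cost} gives its worst-case simulation cost for $K>2$ and $\alpha\le1/(K+1)$.

Section~\ref{sec:examples} constructs the examples behind the lower bounds. The remaining proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{State space model}

The states $x_0,x_1,\dots$ form a Markov chain on a standard Borel space, with initial law $\pi_0$ and kernel $M$. Given the states, the observations $y_1,y_2,\dots$ are independent, and $y_t$ has law $g(x_t,\cdot)$. Observations are compared with a distance $d$. We say that $M$ is \emph{$K$-mixing} if
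\[
M(x,\cdot)\le K\,M(x',\cdot)\quad\text{for all }x,x'.
\]
The usual condition $c_-\nu\le M(x,\cdot)\le c_+\nu$ implies this with $K=c_+/c_-$. We say that there are \emph{no ties} if $d(\tilde y,y)$ has no atom when $\tilde y\sim g(x,\cdot)$, for all $x$ and $y$.

Write $\|\pi-\pi'\|=\sup_B|\pi(B)-\pi'(B)|$ and $\tau=(K-1)/(K+1)$. A $K$-mixing kernel satisfies
\begin{equation}\label{eq:mix}
\pi M\le K\,\pi'M,\qquad |\pi M-\pi'M|\le (K-1)\|\pi-\pi'\|\,\pi M,\qquad \|\pi M-\pi'M\|\le\tau\|\pi-\pi'\|.
\end{equation}
The second inequality holds because the oscillation of $M(\cdot,B)$ is at most $(K-1)\inf_xM(x,B)$. For the third, add $u\le Ku'$ to $1-u'\le K(1-u)$, where $u=M(x,B)$ and $u'=M(x',B)$. This gives $u-u'\le\tau$.

\subsection{ABC filters}

Let $F_{t,\epsilon}(x)$ be the probability that $d(\tilde y,y_t)\le\epsilon$ when $\tilde y\sim g(x,\cdot)$. Thresholds $\epsilon_1,\epsilon_2,\dots$ define a predictive law $\mu_t$, an acceptance probability $A_t$ and an ABC filter $\pi_t$ by
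\begin{equation}\label{eq:filter}
\mu_t=\pi_{t-1}M,\qquad A_t=\mu_t(F_{t,\epsilon_t}),\qquad \pi_t(dx)=F_{t,\epsilon_t}(x)\,\mu_t(dx)/A_t .
\end{equation}
Primes refer to a second run on the same data, started from $\pi_0'$.

For equivalent probability measures, let $R(\mu,\mu')$ be the least $R$ such that $\mu\le R\mu'$ and $\mu'\le R\mu$. Hilbert's projective distance is
\[
H(\mu,\mu')=\log\frac{\operatorname{ess\,sup}\,d\mu'/d\mu}{\operatorname{ess\,inf}\,d\mu'/d\mu},
\]
so that $\log R\le H\le2\log R$. A theorem of \citet{birkhoff1957} states that a positive kernel whose image has $H$-diameter $\Delta$ contracts $H$ by the factor $\tanh(\Delta/4)$; see \citet{legland2004} for kernels acting on measures. Here $\Delta\le2\log K$, and reweighting two measures by the same function does not increase $H$. Hence
\begin{equation}\label{eq:birkhoff}
H(\mu_{t+1},\mu'_{t+1})\le\tau\,H(\mu_t,\mu'_t)\quad\text{whenever }\epsilon_t=\epsilon_t'.
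\end{equation}
This is the classical reason why fixed thresholds give forgetting for every $K$.

\section{Methodology}\label{sec:method}

\subsection{Targets}

A \emph{rule} is any way of choosing the thresholds in \eqref{eq:filter}. It may use the model, the initial law, all the observations and auxiliary random variables. It \emph{respects the band} $[\alpha,\gamma\alpha]$ if $\alpha\le A_t\le\gamma\alpha$ at all times. We always take $\alpha>0$, $\gamma\ge1$ and $\gamma\alpha<1$.

A randomised rule produces a random filter, so we compare runs in distribution. For fixed data, set
\[
\mathcal W(\pi_t,\pi_t')=\inf\E\|\pi_t-\pi_t'\|,
\]
where the infimum is over couplings of the two runs. The rule \emph{forgets} if $\mathcal W(\pi_t,\pi'_t)\to0$ for all $\pi_0,\pi_0'$. For a deterministic rule this is ordinary forgetting in total variation.

Without ties, $\mu_t(F_{t,\epsilon})$ increases continuously from $0$ to $1$ with $\epsilon$. For a level $A\in(0,1)$, let $\Phi_t^A(\pi_{t-1})$ be the filter obtained from the smallest threshold with acceptance probability $A$. Two rules of the form $\pi_t=\Phi_t^{A_t}(\pi_{t-1})$ will be used:
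\begin{itemize}
\item the \emph{constant rule} $A_t=\alpha$, which is the calibration of \citet{ebert2019};
\item the \emph{uniform rule}, in which the $A_t$ are independent and uniform on $[\alpha,\gamma\alpha]$.
\end{itemize}

\subsection{Proposed algorithm}

Algorithm~\ref{algo} implements the uniform rule, starting from $\hat\pi_0=\pi_0$. It uses the model only through simulation. With $\gamma=1$ it is, up to rounding, the self-calibrated update of \citet{ebert2019} for a known parameter, with $N_\theta=N_y=1$, $N_x=N$ and proposal $M$.

\begin{algorithm}[ht]
\caption{ABC update with a randomised acceptance rate}\label{algo}
\begin{algorithmic}[1]
\Require $\hat\pi_{t-1}$; the observation $y_t$; the band $[\alpha,\gamma\alpha]$; the sample size $N$
\Ensure $\hat\pi_t$
\For{$n=1,\dots,N$}
\State draw $x_t^n\sim\hat\pi_{t-1}M$ and $\tilde y_t^n\sim g(x_t^n,\cdot)$
\EndFor
\State draw $A_t$ uniformly from $[\alpha,\gamma\alpha]$
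\State keep the $\lceil A_tN\rceil$ states with the smallest distances $d(\tilde y_t^n,y_t)$
\State let $\hat\pi_t$ be the empirical law of these states
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

All the results refer to two hypotheses.
\begin{enumerate}
\item[\bf (B1)] The kernel $M$ is $K$-mixing, with $K>1$.
\item[\bf (B2)] There are no ties.
\end{enumerate}
The critical width of the band turns out to be
\begin{equation}\label{eq:gstar}
\gamma_*(K)=\max_{0\le c\le1}c\,\big(K-(K-1)c\big)=
\begin{cases}1&\text{if }K\le2,\\[2pt] \dfrac{K^2}{4(K-1)}&\text{if }K\ge2.\end{cases}
\end{equation}
The next two propositions treat wide and narrow bands. They are proved in Appendix~\ref{app:wide} and Section~\ref{sub:two}, respectively.

\begin{pro}\label{pro:wide}
Assume \textbf{(B1)}, \textbf{(B2)} and $\gamma>\gamma_*(K)$. There are $C<\infty$ and $\kappa<1$, depending only on $K$ and $\gamma$, such that the uniform rule satisfies
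\begin{equation}\label{eq:forget}
\mathcal W(\pi_t,\pi_t')\le C\kappa^t\|\pi_0-\pi_0'\|
\end{equation}
for all data and all $t$. Moreover, for every measurable $\varphi$ with values in $[0,1]$ and every $1$-Lipschitz $f$, Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:uniform}
\sup_{t\ge1}\big|\E f(\hat\pi_t(\varphi))-\E f(\pi_t(\varphi))\big|\le C/\sqrt{\alpha N}.
\end{equation}
\end{pro}

\begin{pro}\label{pro:narrow}
Let $K>2$, $\alpha\le1/(K+1)$ and $\gamma<\gamma_*(K)$. There is a model on the states $\{0,1\}$, with Euclidean distance and satisfying \textbf{(B1)} and \textbf{(B2)}, that has the following property. Take any data in the support of the emission laws, and two runs started from $\delta_0$ and $\delta_1$. If both respect the band $[\alpha,\gamma\alpha]$, then
\[
\|\pi_t-\pi_t'\|\ge\frac{K-2}{4(K-1)}\quad\text{for all }t.
\]
Furthermore, for every $N$ and at least one of these initial laws, Algorithm~\ref{algo} and its target satisfy $\limsup_t|\E\hat\pi_t(0)-\E\pi_t(0)|\ge(K-2)/(8(K-1))$.
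\end{pro}

Together they give the main result.

\begin{theo}\label{theo:main}
Let $\alpha\le1/(K+1)$. If $\gamma>\gamma_*(K)$, one rule respects the band $[\alpha,\gamma\alpha]$ and forgets for all data and all models satisfying \textbf{(B1)} and \textbf{(B2)}. If $\gamma<\gamma_*(K)$, there is such a model on which every rule that respects the band fails to forget, almost surely under data generated by that model.
\end{theo}

For comparison, choose $\epsilon_t$ so that $\inf_x M F_{t,\epsilon_t}(x)=\alpha$. This threshold ignores the filter, so \eqref{eq:birkhoff} applies, and it respects the band $[\alpha,K\alpha]$. Since $\gamma_*(K)\sim K/4$ for large $K$, adaptation can narrow this band by a factor of about four before forgetting is lost.

We turn to the constant rule, for which every $\alpha$ can be treated. Set
\[
\Lambda=\min\{K-1,\ \tau/\alpha\}.
\]

\begin{pro}\label{pro:exact}
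Assume \textbf{(B1)} and \textbf{(B2)}, and take $\gamma=1$. For all data and all measurable $\varphi$ with values in $[0,1]$,
\[
\|\pi_t-\pi_t'\|\le\Lambda^t\|\pi_0-\pi_0'\|,\qquad
\Big(\E|\hat\pi_t(\varphi)-\pi_t(\varphi)|^2\Big)^{1/2}\le\frac{2}{\sqrt{\alpha N}}\Big(1+K\sum_{j=0}^{t-2}\Lambda^j\Big).
\]
Conversely, if $\Lambda>1$, there is a two-state model satisfying \textbf{(B1)} and \textbf{(B2)} on which the constant rule fails to forget, for all data in the support of the emission laws.
\end{pro}

The bounds are proved in Appendix~\ref{app:one} and the converse in Section~\ref{sub:two}. The critical mixing constant of the constant rule is thus
\[
\max\{2,\ (1+\alpha)/(1-\alpha)\}.
\]
For $K>2$ and $\alpha\le1/(K+1)$ we have $\Lambda=K-1$, so a sample size of order $(K-1)^{2T}$ suffices up to time $T$. The last result shows that no algorithm has a better exponent. Its proof is in Section~\ref{sub:chaos} and Appendix~\ref{app:cost}.

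\begin{theo}\label{theo:cost}
Let $K>2$, $\alpha\le1/(K+1)$ and $1<\lambda<K-1$. There are a three-state model with Euclidean distance satisfying \textbf{(B1)} and \textbf{(B2)}, a function $\varphi$ with values in $[0,1]$, and initial laws $\pi_0^p$, affine in a parameter $p$ that ranges over an interval $I$, with the following property. Let $\pi_t^p$ follow the constant rule from $\pi_0^p$. For every $\beta>0$ there is $c>0$ such that:
\begin{enumerate}
\item[(i)] For data generated by the model from any initial law, for all large $T$ and all $p,p'\in I$ with $|p-p'|\ge\lambda^{-T}$,
\[
\P\big(|\pi_T^p(\varphi)-\pi_T^{p'}(\varphi)|<c\big)\le\beta .
\]
\item[(ii)] Draw $p$ uniformly from $I$ and generate the data from $\pi_0^p$. Let $\hat\varphi_T$ be any randomised estimator that uses $y_{1:T}$, the kernels $M$ and $g$, and $o(\lambda^{2T})$ independent draws from $\pi_0^p$. Then
\[
\limsup_{T\to\infty}\P\big(|\hat\varphi_T-\pi_T^p(\varphi)|<c\big)\le\beta .
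\]
\end{enumerate}
\end{theo}

A known parameter is a point-mass prior. Part (ii) therefore covers the simulation-only SMC$^2$ algorithm of \citet{ebert2019}, however its budget is divided among parameters, states and rejuvenation steps.

\section{Examples}\label{sec:examples}

\subsection{A two-state model}\label{sub:two}

\subsubsection{Method}

The states are $0$ and $1$, with $M(0,0)=a<b=M(1,0)$. Let $e_1,\dots,e_L$ be the standard basis of $\R^L$. State $0$ emits uniformly on the ball of radius $1/20$ around the origin. State $1$ emits uniformly on the union of the balls of radius $1/20$ around $e_1,\dots,e_L$. There are no ties.

Let $y_t$ lie in one of these balls. The smallest ball around $y_t$ that covers the central one meets at most one of the others, because $1+1/10<\sqrt2-1/10$. So there is a radius $\epsilon^\circ$ such that
\begin{equation}\label{eq:hub}
F_{t,\epsilon^\circ}(0)=1,\qquad F_{t,\epsilon^\circ}(1)\le1/L.
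\end{equation}
Put $p_t=\mu_t(0)$, $q_t=\pi_t(0)$ and $\zeta=1/(L\alpha)$. For any threshold with $A_t\ge\alpha$,
\begin{equation}\label{eq:two}
\min\{p_t/A_t,1\}-\zeta\le q_t\le\min\{p_t/A_t,1\},\qquad p_{t+1}=b-(b-a)q_t.
\end{equation}
Indeed, $q_t=p_t/A_t$ if $\epsilon_t\ge\epsilon^\circ$, and $1-q_t\le\zeta$ otherwise.

\subsubsection{Results}

\paragraph{Proof of Proposition~\ref{pro:narrow}.}
Let $c=K/(2(K-1))<1$ be the maximiser in \eqref{eq:gstar}. Take $a=c\alpha$ and $b=Ka$. Since $a\le1/(K+1)$, we have $1-a\le K(1-b)$, and $M$ is $K$-mixing. Choose $L$ so large that
\[
\zeta/\alpha\le(\gamma_*-\gamma)\alpha\quad\text{and}\quad\zeta+\zeta/\alpha\le(1-c)/2 .
\]
Whatever the value of $A_t$ in the band, \eqref{eq:two} gives
\begin{align*}
p_t\ge\gamma\alpha&\ \Longrightarrow\ q_t\ge1-\zeta\ \Longrightarrow\ p_{t+1}\le a+\zeta,\\
p_t\le a+\zeta&\ \Longrightarrow\ q_t\le c+\zeta/\alpha\ \Longrightarrow\ p_{t+1}\ge\gamma_*\alpha-\zeta/\alpha\ge\gamma\alpha,
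\end{align*}
where we used $b-(b-a)c=\gamma_*\alpha$. The two runs start from $p_1=a$ and $p_1'=b=2\gamma_*\alpha$. They alternate between the two cases in opposite phase for ever, so $|q_t-q_t'|\ge(1-c)/2=(K-2)/(4(K-1))$.

The sign of $q_t-q_t'$ depends only on $t$, so the same bound holds for $|\E q_t-\E q_t'|$. In contrast, by \eqref{eq:mix}, two runs of Algorithm~\ref{algo} can be made to draw identical samples with probability at least $K^{-N}$ at each step, and to agree from then on. Hence $\E\hat\pi_t(0)-\E\hat\pi_t'(0)\to0$, and the last claim follows from the triangle inequality. \hfill$\square$

\medskip
The lag-one autocorrelation of this chain is $a-b=-K\alpha/2$. For $K=3$ and the value $\alpha=0.005$ used by \citet{ebert2019}, it is only $-0.0075$.

\paragraph{Proof of the converse in Proposition~\ref{pro:exact}.}
Fix $1<\lambda<\Lambda$. Take $a=\lambda\alpha/(K-1)<\alpha$ and $b=Ka=a+\lambda\alpha$. Then $a<1/(K+1)$ because $\lambda\alpha<\tau$, so $M$ is $K$-mixing. The point $p_*=b/(1+\lambda)$ satisfies $a<p_*<\min\{\alpha,b\}$. Choose $L$ so that
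\begin{equation}\label{eq:room}
p_*+(1-p_*)/L<\alpha.
\end{equation}
By \eqref{eq:hub} and \eqref{eq:room}, there is $r>0$ such that $q_t=p_t/\alpha$ whenever $|p_t-p_*|\le r$. In that case $p_{t+1}-p_*=-\lambda(p_t-p_*)$.

For a given observation, $q_t$ is a nondecreasing function of $p_t$. To see this, increase $p_t$. If the threshold does not decrease, then neither does $\alpha q_t=p_tF_{t,\epsilon_t}(0)$. If it decreases, then $\alpha(1-q_t)=(1-p_t)F_{t,\epsilon_t}(1)$ does not increase. It follows that $p_t-p_*$ changes sign at every step, with
\[
|p_{t+1}-p_*|\ge\lambda\min\{|p_t-p_*|,r\}.
\]
The runs from $\delta_0$ and $\delta_1$ start on opposite sides of $p_*$, so they stay apart. \hfill$\square$

\subsection{Scalar and Gaussian observations}

The failure of the constant rule does not need a high dimension. Let $\alpha\le0.08$, and choose an integer $n$ with $\alpha_0=n\alpha\in[0.72,0.8)$. Take $a=0.1$ and $b=0.9$, so that $K=9$. State $0$ emits $10i+u$ and state $1$ emits $10i\pm1+u$. Here $i$ is uniform on $\{1,\dots,n\}$, $u$ is uniform on $[-1/20,1/20]$, the sign is fair, and all three are independent.

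Each value of $i$ has mass $1/n>\alpha$, so only simulations with the observed $i$ are accepted. Within that group the update has level $\alpha_0$, and \eqref{eq:hub} holds with $L=2$. Now $\lambda=0.8/\alpha_0>1$, and \eqref{eq:room} at level $\alpha_0$ reads $2\alpha_0^2-0.3\alpha_0-0.8>0$, which is true. By the argument following \eqref{eq:room}, the constant rule fails to forget on this scalar model.

The same mechanism operates in a switching volatility model. In the proof of Proposition~\ref{pro:narrow}, let state $x$ emit $\mathrm N(0,\sigma_x^2I_L)$ instead, with $0<\sigma_0<\sigma_1$. Take $(\epsilon^\circ)^2=|y_t|^2+L(\sigma_0^2+\sigma_1^2)/2$. If $|y_t|^2\le2\sigma_1^2L$, Gaussian and chi-square tail bounds give
\[
F_{t,\epsilon^\circ}(0)\ge1-e^{-c'L},\qquad F_{t,\epsilon^\circ}(1)\le e^{-c'L}
\]
for some $c'>0$ and all large $L$. Then \eqref{eq:two} holds with $\zeta=e^{-c'L}/\alpha$. After decreasing $c'$, an observation from the model violates the bound on $|y_t|^2$ with probability at most $e^{-c'L}$. The two runs therefore stay apart for $\lfloor e^{c'L/2}\rfloor$ steps, with probability at least $1-e^{-c'L/2}$.

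\subsection{A chaotic model}\label{sub:chaos}

The two-state model expands distances near one point $p_*$. To sustain the expansion, we add rare observations that fold the filter back near $p_*$ while preserving most of its sensitivity.

\subsubsection{Method}

Let $K,\alpha,\lambda$ be as in Theorem~\ref{theo:cost}, so that $\alpha<1/3$. Fix $\lambda_0\in(\lambda,K-1)$. Choose $\eta>0$ so that $m_-=\alpha-3\eta$ and $m_+=(1+\lambda_0)\alpha+\eta$ satisfy
\[
m_+\le Km_-,\qquad 1-m_-\le K(1-m_+).
\]
This is possible because both inequalities are strict at $\eta=0$. For $a\in(\alpha-\eta,\alpha)$, put
\[
b=a+\lambda_0\alpha,\qquad p_*=\frac{b}{1+\lambda_0}\in(a,\alpha),\qquad s=\lambda_0\alpha\,\frac{1-p_*}{1-\alpha}.
\]
Take $a$ so close to $\alpha$ that $s<\lambda_0\alpha+\eta$.

The states are $0$, $-$ and $+$. They move to $0$ with probabilities $a$, $m_-$ and $m_+$, respectively. Otherwise the next state is drawn from the law $\omega$ on $\{-,+\}$ for which $\omega_-m_-+\omega_+m_+=b$. This kernel is $K$-mixing.

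The emission depends on a probability $\rho$, an even integer $L$, numbers $\sigma_0$ and $k$, and a Lipschitz function $h$ on $[0,1]$ such that
\begin{equation}\label{eq:h}
h(0)=h(1)=0,\qquad-\eta\le h'\le\lambda_0\alpha+2\eta .
\end{equation}
These are chosen in Appendix~\ref{app:cost}. The function $m=b-h'$ takes values in $[m_-,m_+]$ and has integral $b$. Thus
\[
g_+=\frac{m-m_-}{b-m_-},\qquad g_-=\frac{m_+-m}{m_+-b}
\]
are probability densities on $[0,1]$, and
\begin{equation}\label{eq:mixture}
\omega_-g_-+\omega_+g_+=1,\qquad\omega_-m_-g_-+\omega_+m_+g_+=m.
\end{equation}

Let $e_1,\dots,e_L,e_1',\dots,e_L'$ be an orthonormal basis of $\R^{2L}$. With probability $\rho$, whatever the state, the observation is \emph{rare}. It then equals
\[
-\frac{\sigma}{20}\sum_{j=1}^L(-1)^je_j,\qquad\sigma\text{ uniform on }[\sigma_0,\sigma_0+2\pi/k].
\]
We will have $\sigma\le2/L$, so this point lies in the unit ball. Otherwise the observation is \emph{ordinary}, and an index $j$ is drawn uniformly. State $0$ emits $ue_j$, with $u$ uniform on $[1/2,1]$. State $\pm$ emits
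\[
10e_j+\sqrt{1-z}\,e_j',\qquad z\sim g_\pm .
\]
We call the set of these last points \emph{segment $j$}. Every emission law is atomless and carried by finitely many line segments, so there are no ties.

\subsubsection{Results}

Every predictive law has the form $p\delta_0+(1-p)\omega$. Suppose that the rejected simulations are those on segment $j$ with $z<z_j$, for $j=1,\dots,L$. By \eqref{eq:mixture}, the acceptance probability equals $\alpha$ exactly when the average of the $z_j$ is
\[
\bar z(p)=\frac{1-\alpha}{(1-\rho)(1-p)} .
\]
The mean of $M(x,0)$ over all simulations is $pa+(1-p)b$. The rejected ones contribute $(1-p)(1-\rho)L^{-1}\sum_j(bz_j-h(z_j))$. Subtracting and dividing by $\alpha$, the next value of $p$ is
\begin{equation}\label{eq:update}
p^+=p_*-\lambda_0(p-p_*)+\frac{(1-p)(1-\rho)}{\alpha L}\sum_{j=1}^Lh(z_j).
\end{equation}

If $y$ is ordinary with index $i$, its squared distance to the point $z$ of a segment $j\ne i$ is $|y|^2+101-z$. This exceeds its squared distance to every point of segment $i$ and of the unit ball. Hence
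\begin{equation}\label{eq:ord}
z_i=0,\qquad z_j=z^\circ(p):=\frac{L}{L-1}\,\bar z(p)\quad(j\ne i).
\end{equation}
If $y$ is rare, its squared distance to the point $z$ of segment $j$ is $|y|^2+101-z+(-1)^j\sigma$, and the unit ball is again closer. Hence
\begin{equation}\label{eq:rare}
z_j=\bar z(p)+(-1)^j\sigma .
\end{equation}
These formulas hold as long as $z^\circ(p)$ and $\bar z(p)\pm\sigma$ lie in $(0,1)$. The two kinds of observation evaluate $h$ at different places, so their updates can be designed separately. Appendix~\ref{app:cost} does this.

\section{Discussion and Conclusion}

Holding the acceptance rate constant protects an ABC filter from collapse, but it can remove the forgetting that mixing would otherwise guarantee. For $K>2$ and $\alpha\le1/(K+1)$, no more ingenious rule avoids this in the worst case: the acceptance rate must be allowed to vary by a factor of at least $K^2/(4(K-1))$. With any larger factor, randomising it is enough. The randomisation need not remove the dependence on the initial law along a given sequence of levels. It removes that dependence from the distribution of the output.

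Our results concern stability and Monte Carlo error, and give no bound on the ABC bias. The lower bounds are worst cases, built from models in which ABC approximates the exact filter poorly. The upper bounds assume a known parameter, because a static parameter does not mix. We have not settled the boundary cases $\gamma=\gamma_*(K)$ with $K\ge2$ and $\Lambda=1$, or determined the critical band for $\alpha>1/(K+1)$.

\appendix

\section{Proof of the bounds in Proposition~\ref{pro:exact}}\label{app:one}

\paragraph{Two updates at the same level.}
Let $\mu$ and $\mu'$ be updated at level $A$, with acceptance functions $F$ and $F'$. These functions are ordered, say $F\le F'$. Then $F\mu-F'\mu'\le F(\mu-\mu')$, so
\begin{equation}\label{eq:compare}
\|F\mu/A-F'\mu'/A\|\le A^{-1}\int F\,d(\mu-\mu')^+\le A^{-1}\int\min\{F,F'\}\,d|\mu-\mu'| .
\end{equation}
Take $A=\alpha$, $\mu=\pi M$ and $\mu'=\pi'M$. By \eqref{eq:mix}, the middle term is at most $(K-1)\|\pi-\pi'\|$ and at most $\tau\|\pi-\pi'\|/\alpha$. Hence $\Phi_t^\alpha$ is $\Lambda$-Lipschitz, which proves the first bound.

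\paragraph{The sampling error.}
This paragraph allows any $\gamma\ge1$. Put $e_N=2/\sqrt{\alpha N}$ and $\bar\pi_t=\Phi_t^{A_t}(\hat\pi_{t-1})$. We condition on $\hat\pi_{t-1}$ and $A_t$, and write $|\cdot|_2$ for the $L^2$ norm. We claim that
\begin{equation}\label{eq:local}
|\hat\pi_t(\varphi)-\bar\pi_t(\varphi)|_2\le e_N,\qquad
\Big|\,\|\Phi_{t+1}^A(\hat\pi_t)-\Phi_{t+1}^A(\bar\pi_t)\|\,\Big|_2\le Ke_N
\end{equation}
for every $\varphi$ with values in $[0,1]$ and every level $A$.

For the first inequality, we may assume $v=A_tN\ge1$ and shift $\varphi$ so that $|\varphi|\le1/2$. Let $\chi_n$ indicate that simulation $n$ passes the exact threshold defining $\bar\pi_t$. Then $v^{-1}\sum_n\chi_n\varphi(x_t^n)$ has mean $\bar\pi_t(\varphi)$ and standard deviation at most $1/(2\sqrt v)$. The set $\{n:\chi_n=1\}$ and the set kept by the algorithm are nested. Accounting also for rounding,
\[
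\Big|\hat\pi_t(\varphi)-\frac1v\sum_n\chi_n\varphi(x_t^n)\Big|\le\frac1v+\frac1{2v}\Big|\sum_n\chi_n-v\Big| .
\]
The sum $\sum_n\chi_n$ is binomial with mean $v$. The total error is therefore at most $1/v+1/\sqrt v\le e_N$.

For the second inequality, let $m(x,z)\in[0,K]$ be a jointly measurable density of $M(x,dz)$ with respect to $\bar\pi_tM$. By \eqref{eq:compare}, the distance in question is at most
\[
\int\Phi_{t+1}^A(\bar\pi_t)(dz)\,\big|(\hat\pi_t-\bar\pi_t)(m(\cdot,z))\big| .
\]
Minkowski's inequality and the first part of \eqref{eq:local} finish the claim.

\paragraph{Accumulation.}
For $\gamma=1$, let $E_t$ be the unconditional $L^2$ norm of $\|\bar\pi_t-\pi_t\|$. Then $E_1=0$ and $E_{t+1}\le Ke_N+\Lambda E_t$. The error of $\hat\pi_t(\varphi)$ is at most $e_N+E_t$, which gives the second bound. \hfill$\square$

\section{Proof of Proposition~\ref{pro:wide}}\label{app:wide}

Choose $\delta>0$ so that $\gamma_1:=(\gamma-2\delta)/(1+2\delta)>\gamma_*$. Call a step of two runs \emph{common} if $\epsilon=\epsilon'$. Call it \emph{skew} if $\epsilon<\epsilon'$ and $A\ge\gamma_1A'$, or if this holds with the runs exchanged. We first show that a sequence of such steps contains a bounded number of skew ones. We then couple the runs so that one of the two kinds always has probability bounded below. A superscript $+$ marks the next predictive law.

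\paragraph{Step 1: skew steps are few.}
For $c\in[0,1]$, put $r_c=K-(K-1)c$. Say that a pair of predictive laws has property $\mathcal P(c)$ if
\[
R(\mu,\mu')\le r_c\quad\text{and}\quad e^{H(\mu,\mu')}\le r_c/c .
\]
The second condition is void at $c=0$, so every pair has $\mathcal P(0)$.

\emph{A common step preserves $\mathcal P(c)$.} We may assume $c>0$. By \eqref{eq:birkhoff}, $H$ does not increase. The filters satisfy $\pi'=w\pi/\pi(w)$, where $w$ is a multiple of $d\mu'/d\mu$ with values in $[c,r_c]$. Let $B$ have positive predictive probability, and put $m=M(\cdot,B)/\inf_xM(x,B)$, so that $1\le m\le K$. Then
\[
\frac{\mu'^+(B)}{\mu^+(B)}=\frac{\pi(wm)}{\pi(w)\pi(m)} .
\]
If $\pi(w)\ge1$, this is at most $r_c$ because $w\le r_c$. If $\pi(w)<1$, we use $(w-c)(K-m)\ge0$, then $r_c\pi(w)\ge c$ and $\pi(m)\ge1$:
\begin{align*}
r_c\pi(w)\pi(m)-\pi(wm)&\ge\big(r_c\pi(w)-c\big)\pi(m)-K\big(\pi(w)-c\big)\\
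&\ge r_c\pi(w)-c-K\big(\pi(w)-c\big)=(K-1)\,c\,\big(1-\pi(w)\big)\ge0 .
\end{align*}
Thus $\mu'^+\le r_c\mu^+$. The reverse bound follows by symmetry.

\emph{A skew step turns $\mathcal P(c)$ into $\mathcal P(c')$, where $c'=\gamma_1/r_c$.} Say $F\le F'$ and $A\ge\gamma_1A'$. Then
\[
\pi'=\frac{F'\mu'}{A'}\ge\frac{F\mu}{r_cA'}\ge c'\pi .
\]
In particular $c'\le1$, and $\pi'=c'\pi+(1-c')\nu$ for a probability measure $\nu$. By \eqref{eq:mix},
\[
\ell:=c'+\frac{1-c'}{K}\ \le\ \frac{d\mu'^+}{d\mu^+}\ \le\ c'+(1-c')K=r_{c'} .
\]
We have $\ell\ge c'$, and $\ell\,r_{c'}\ge1$ by the Cauchy--Schwarz inequality. This gives $\mathcal P(c')$.

By the definition \eqref{eq:gstar} of $\gamma_*$,
\[
c'-c=\frac{\gamma_1-c\,r_c}{r_c}\ge\frac{\gamma_1-\gamma_*}{K}.
\]
So an unbroken sequence of common and skew steps contains at most $n_1=\lceil K/(\gamma_1-\gamma_*)\rceil$ skew steps.

Set $H_0=(1-\tau)(\gamma-1)/(4\gamma)<1$. Choose $n_2$ with $2\tau^{n_2}\log K<H_0$, and let $n=(n_1+1)(n_2+1)$. Any $n$ consecutive common or skew steps include $n_2$ consecutive common ones. By \eqref{eq:birkhoff}, $H<H_0$ at the end of these.

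\paragraph{Step 2: the coupling.}
Let $Q$ and $Q'$ be the laws of the simulated distance under $\mu$ and $\mu'$. We use the same letters for their distribution functions, which are continuous. With $R=R(\mu,\mu')\le K$, the measures satisfy $Q/R\le Q'\le RQ$. Under the uniform rule the threshold has law
\[
\frac{\mathbf 1\{\alpha\le Q(\epsilon)\le\gamma\alpha\}}{(\gamma-1)\alpha}\,Q(d\epsilon).
\]
A maximal coupling of the two thresholds therefore gives a common step with probability at least
\begin{equation}\label{eq:overlap}
\frac{Q\big\{\epsilon:\ Q(\epsilon)\text{ and }Q'(\epsilon)\text{ lie in }[\alpha,\gamma\alpha]\big\}}{R(\gamma-1)\alpha}.
\end{equation}
Let $J$ be the interval of thresholds with $(1+\delta)\alpha\le Q(\epsilon)\le(\gamma-\delta)\alpha$, and define $J'$ from $Q'$ in the same way. There are three cases.
\begin{enumerate}
\item[(a)] If $H<H_0$, use the maximal coupling. The set in \eqref{eq:overlap} contains every $\epsilon$ with $R\alpha\le Q(\epsilon)\le\gamma\alpha/R$. So the step fails to be common with probability at most $\gamma(1-R^{-2})/(\gamma-1)\le2\gamma H/(\gamma-1)$.
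\item[(b)] If $H\ge H_0$ and there is $\epsilon_0\in J\cap J'$, use the maximal coupling. The set in \eqref{eq:overlap} contains every $\epsilon$ with $|Q(\epsilon)-Q(\epsilon_0)|\le\delta\alpha/K$. So the step is common with probability at least $2\delta/(K^2(\gamma-1))$.
\item[(c)] If $H\ge H_0$ and $J\cap J'$ is empty, draw the levels independently. Say that $J$ lies to the left of $J'$. The step is skew whenever $A/\alpha\in[\gamma-2\delta,\gamma-\delta]$ and $A'/\alpha\in[1+\delta,1+2\delta]$. This has probability $\delta^2/(\gamma-1)^2$.
\end{enumerate}
Let $p_0>0$ be the smaller of the bounds in (b) and (c). By Step 1, from any pair of predictive laws, $H$ falls below $H_0$ within $n$ steps with probability at least $p_0^n$.

\paragraph{Step 3: contraction.}
We use a truncated distance, as in the weak Harris theorem of \citet{hairer2011}. Let $V_t=\min\{1,H(\mu_t,\mu_t')/H_0\}$. If $V_t<1$, case (a) and \eqref{eq:birkhoff} give
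\[
\E(V_{t+1}\mid\text{past})\le\Big(\tau+\frac{2\gamma H_0}{\gamma-1}\Big)V_t=\frac{1+\tau}{2}\,V_t .
\]
Since $V_t\le1$ always, $(V_t)$ is a supermartingale. If $V_t=1$, Step 2 shows that a value below $1$ is reached within $n$ steps with probability at least $p_0^n$. In both cases,
\[
\E(V_{t+n+1}\mid\text{past})\le\big(1-p_0^n(1-\tau)/2\big)V_t .
\]
By \eqref{eq:mix}, $V_1\le2(K-1)\|\pi_0-\pi_0'\|/H_0$. At the final time $t$, give both runs the same level. Since $(\mu-\mu')^+\le(1-1/R)\mu$, inequality \eqref{eq:compare} yields
\[
\|\pi_t-\pi_t'\|\le1-1/R(\mu_t,\mu_t')\le V_t .
\]
This proves \eqref{eq:forget}, with constants that depend only on $K$ and $\gamma$.

\paragraph{Step 4: particles.}
Fix $t$, and let $u_s(\pi)$ be the expectation of $f(\pi_t(\varphi))$ under the uniform rule started from $\pi_s=\pi$. By \eqref{eq:forget}, $u_s$ is $C\kappa^{t-s}$-Lipschitz. Also, $u_{s-1}(\pi)$ is the average of $u_s(\Phi_s^A(\pi))$ over $A$ in the band. Hence
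\[
\E f(\hat\pi_t(\varphi))-\E f(\pi_t(\varphi))=\sum_{s=1}^t\E\big[u_s(\hat\pi_s)-u_s(\bar\pi_s)\big].
\]
By \eqref{eq:local}, the last term is at most $e_N$ in absolute value, and the term $s<t$ is at most $C\kappa^{t-s-1}Ke_N$. Summing and enlarging $C$ proves \eqref{eq:uniform}. \hfill$\square$

\section{Proof of Theorem~\ref{theo:cost}}\label{app:cost}

\paragraph{Step 1: constants.}
We keep the notation of Section~\ref{sub:chaos} and put $c_0=\eta/(16\alpha)$. Choose $\rho\in(0,1/2]$ small, and then an integer $n$ large, so that $z_*:=\bar z(p_*)<1$ and
\begin{equation}\label{eq:drift}
(1-\rho)\Big[\big(1-(1-\rho)^n\big)\log\lambda_0-(1-\rho)^n\log2\Big]+\rho\log(c_0/2)>\log\lambda .
\end{equation}
Choose an even $L$ with $z^\circ(p_*)<1$, and set $\sigma_0=z_*/(2(L-1))\le1/L$. The three points
\[
z_*-\sigma_0,\qquad z_*+\sigma_0,\qquad z^\circ(p_*)=z_*+2\sigma_0
\]
are distinct and lie in $(0,1)$. Let $I=[p_*-r,p_*+r]\subset(a,\alpha)$, with $r$ small. Finally take $k$ large, with $2\pi/k\le1/L$ and
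\begin{equation}\label{eq:k}
\eta/(\alpha k)\le r/(2\lambda_0^n).
\end{equation}

\paragraph{Step 2: the function $h$.}
Let $\psi$ be the odd, continuous, piecewise linear function with slope $\lambda_0$ on $[-r/(2\lambda_0),r/(2\lambda_0)]$ and slope $1/2$ elsewhere. It maps $[-r,r]$ into itself.

As $p$ ranges over $I$ and $\sigma$ over its interval, the values $\bar z(p)-\sigma$, $\bar z(p)+\sigma$ and $z^\circ(p)$ fill three intervals $W_-$, $W_+$ and $W_\circ$. For small $r$ and large $k$, these are disjoint and lie in $(0,1)$. Define
\begin{align*}
h(z)&=s(z-z_*+\sigma_0)&&\text{on }W_-,\\
h(z)&=s(z-z_*-\sigma_0)+(\eta/k)\sin(kz)&&\text{on }W_+,\\
h(z^\circ(p))&=\frac{\alpha}{1-\alpha}\,z^\circ(p)\,\big[\lambda_0(p-p_*)-\psi(p-p_*)\big]&&\text{on }W_\circ.
\end{align*}
On $W_\pm$ the slope lies in $[s-\eta,s+\eta]$. On $W_\circ$ the function is piecewise linear, because $(1-p)z^\circ(p)$ is constant. Its slopes there are $0$ and $(\lambda_0-\frac12)\alpha(1-\tilde p)/(1-\alpha)$, where $\tilde p=p_*\pm r/(2\lambda_0)$. They lie in $[0,s]$ for small $r$.

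Extend $h$ linearly across the gaps, with $h(0)=h(1)=0$. As $r\to0$ and $k\to\infty$, the three intervals shrink to distinct points and $h$ tends to zero on them. So the slopes on the gaps can be made smaller than $\eta$ in absolute value, and \eqref{eq:h} holds.

Now substitute \eqref{eq:ord} and \eqref{eq:rare} into \eqref{eq:update}. In the rare case, use the identity $(1-p)(1-\rho)\,s\,(\bar z(p)-z_*)=\lambda_0\alpha(p-p_*)$. For $p\in I$ we obtain
\begin{equation}\label{eq:maps}
p^+=\begin{cases}
p_*-\psi(p-p_*)&\text{if the observation is ordinary},\\[4pt]
p_*+\dfrac{\eta(1-\rho)}{2\alpha k}\,(1-p)\sin\big(k\bar z(p)+k\sigma\big)&\text{if it is rare}.
\end{cases}
\end{equation}
Both maps send $I$ into itself.

\paragraph{Step 3: the effect of a rare observation.}
The second map in \eqref{eq:maps} is a scaled projection, in a uniformly random direction, of the spiral $\Gamma(p)=(1-p)e^{ik\bar z(p)}$. On $I$ we have $1-p\ge2/3$ and $2/3\le\bar z'(p)\le3/2$. Put $D=|p-p'|$. Then
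\[
|\Gamma(p)-\Gamma(p')|^2=D^2+(1-p)(1-p')\,\big|e^{ik\bar z(p)}-e^{ik\bar z(p')}\big|^2 .
\]
If $D\le2/k$, the two angles differ by at most $3<\pi$, so $|\Gamma(p)-\Gamma(p')|\ge\frac23\cdot\frac2\pi\cdot\frac23\,kD\ge kD/4$. If $D>2/k$, then $|\Gamma(p)-\Gamma(p')|>2/k$. In both cases the distance is at least $(k/4)\min\{D,k^{-2}\}$. After a rare observation, therefore,
\begin{equation}\label{eq:fold}
D^+\ge c_0\,|\sin\Theta|\,\min\{D,k^{-2}\},
\end{equation}
where $\Theta=k\sigma+\arg(\Gamma(p)-\Gamma(p'))$. Given the past, $\Theta$ is uniform modulo $2\pi$.

\paragraph{Step 4: proof of (i).}
Let $\pi_0^p$ be the mixture of $\delta_0$ and $\omega$ with weight $(b-p)/(b-a)$ on $\delta_0$, and let $\varphi=M(\cdot,0)$. Writing $p_t=\mu_t(0)$, we have $p_1=p$ and $\pi_T^p(\varphi)=p_{T+1}$. By \eqref{eq:maps}, the sequence $(p_t)$ depends on the data only through which observations are rare and their values of $\sigma$. These are i.i.d., whatever the initial law of the data.

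Put $D_t=|p_t-p_t'|$. Define $\xi_t=\log(c_0|\sin\Theta_t|)$ if $y_t$ is rare. If $y_t$ is ordinary, define $\xi_t=\log\lambda_0$ when one of the previous $n$ observations is rare, and $\xi_t=-\log2$ otherwise. By \eqref{eq:k}, the $n$ ordinary steps after a rare one use only the part of $\psi$ with slope $\lambda_0$. Together with \eqref{eq:fold}, this gives $D_{t+1}\ge e^{\xi_t}\min\{D_t,k^{-2}\}$. Iterating, as for the queueing recursion of \citet{loynes1962},
\begin{equation}\label{eq:loynes}
\log D_{T+1}\ge\min\Big\{\log D_1+\sum_{t=1}^T\xi_t,\ \ -2\log k+\min_{1\le j\le T}\sum_{t=j}^T\xi_t\Big\}.
\end{equation}

The law of $(\xi_t)$ does not depend on $p\ne p'$. Up to bounded changes in its first $n$ terms, it is a stationary $n$-dependent sequence. Since $\E\log|\sin\Theta|=-\log2$, its mean is the left side of \eqref{eq:drift}. If $D_1\ge\lambda^{-T}$, the first entry in \eqref{eq:loynes} thus tends to $+\infty$ in probability.

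The backward partial sums of the two-sided stationary sequence tend to $+\infty$ almost surely, so their infimum is finite. The second entry in \eqref{eq:loynes} is therefore bounded below in probability, uniformly in $T$. This proves (i).

\paragraph{Step 5: proof of (ii).}
We use the standard reduction to testing \citep[Chapter~2]{tsybakov2009}. Fix an integer $S\ge2/\beta$, and consider points $p^{(i)}=p+i\lambda^{-T}\in I$ for $i=1,\dots,S$. Let $\P_i$ be the joint law of all inputs of the estimator when the initial law is $\pi_0^{p^{(i)}}$.

The data depend on the initial law through one further draw from it. The mixture weights stay away from $0$ and $1$ on $I$, so each draw contributes $O(S^2\lambda^{-2T})$ to the Kullback--Leibler divergence between $\P_i$ and $\P_1$. There are $o(\lambda^{2T})$ draws. By Pinsker's inequality, $\|\P_i-\P_1\|\to0$ uniformly in $p$.

By (i) and a union bound, there is $c>0$ such that, for large $T$, the $S$ numbers $\pi_T^{p^{(i)}}(\varphi)$ are pairwise at least $2c$ apart with $\P_1$-probability at least $1-1/S$. When they are, at most one of the events $G_i=\{|\hat\varphi_T-\pi_T^{p^{(i)}}(\varphi)|<c\}$ occurs. Hence $\sum_i\P_1(G_i)\le2$, and
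\[
\frac1S\sum_{i=1}^S\P_i(G_i)\le\frac2S+o(1)\le\beta+o(1).
\]
Average this over $p$. The strips of length $S\lambda^{-T}$ at the ends of $I$ contribute $o(1)$, and (ii) follows. \hfill$\square$

\end{document}
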